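# Sampling Markov Models under Binary Equality Constraints: Chromatic Number Forces Hardness under Randomized ETH, Treewidth Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Repetitions in generated music or text can be imposed as equalities between positions of a Markov sequence. Rivaud, Pachet and Roy proved that deciding feasibility under such equalities is NP-complete and that counting is #P-complete, and they attributed the difficulty to treewidth. We study sampling itself, one configuration of equalities at a time, with a homogeneous Markov model on $q$ states as input. First, under the randomized Exponential Time Hypothesis (ETH), every configuration whose graph has large chromatic number $\chi$ requires time $q^{\Omega(\chi)}$, even for approximate sampling. Second, every configuration can be continued, by appending positions and equalities, into one that is sampled perfectly in expected time $q^{O(\chi)}$ times a polynomial in the input size. Treewidth therefore does not force hardness. We obtain a class of configurations on which counting is #P-complete for one four-state model, while perfect sampling takes expected polynomial time for all models. We also obtain graphs of unbounded treewidth whose homomorphisms to arbitrary targets can be counted approximately in randomized polynomial time, which answers a question left open by Bulatov and Živný.

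## Keywords

Markov model, Equality constraint, Perfect sampling, Chromatic number, Treewidth.

## 1 Introduction

A Markov model trained on a corpus reproduces its local transitions, but not the return of a theme. Such long-range structure has to be imposed as a constraint. Regular constraints admit exact sampling in polynomial time [17]. Equalities between distant positions, which arise in chord sequence generation [5], behave differently.

Rivaud, Pachet and Roy [19] showed that the decision problem for equalities is NP-complete and that the counting problem is #P-complete. They related this difficulty to treewidth, and the tractable cases found there and in [18] all have bounded treewidth. The report [18] leaves the differences between sampling and counting for further study.

A constrained sequence is a weighted graph homomorphism, so several general results are relevant. When the weights are fixed, exact counting is the subject of the dichotomies [4, 23]. When the weights are part of the input, as here, one restricts the source graph instead. Under standard assumptions, decision is then tractable exactly when the cores have bounded treewidth [11], and exact counting exactly when the graphs themselves do [7]. Bulatov and Živný [3] extended the treewidth criterion to approximate counting for classes satisfying an extra condition, which covers the minor-closed classes. They left open whether that condition can be removed.

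We prove a lower bound for sampling in terms of chromatic number, and show that it is optimal among bounds that persist when the sequence is continued. The lower bounds adapt methods of Grohe [11] and of Curticapean, Döring, Neuen and Wang [6]. The main new ingredient is the matching sampler. A gap between exact and approximate counting is classical for particular weights, such as the ferromagnetic Ising model [13]. Our sampler works for all weights at once, and we know of no earlier class of graphs of unbounded treewidth with this property.

## 2 Markov Models under Binary Equality Constraints

A *model* consists of a set $S$ of $q\ge2$ states, an initial distribution $\mu$ and a transition matrix $P$. Their entries are rationals of at most $b$ bits. A *configuration* $C$ is a partition of the positions $1,\dots,n$, with $n\ge2$, into *blocks*. A sequence satisfies $C$ if it is constant on each block. Any set of binary equalities defines such a partition.

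The *decision* problem asks whether $\mathbb P(C)>0$. The *counting* problem asks for the number of satisfying sequences of positive probability. The *inference* problem asks for $\mathbb P(C)$. When $\mathbb P(C)>0$, a *perfect sampler* has output law exactly $\mathbb P(\cdot\mid C)$. An *approximate sampler* need only be within total variation distance $1/2$ of this law.

The graph $\Gamma(C)$ has the blocks as vertices. Two distinct blocks are adjacent if they contain consecutive positions. We write $\chi(C)$ for its chromatic number and $s$ for the block of position 1. The treewidth of $C$ is that of $\Gamma(C)$.

A *continuation* of $C$ is a configuration of length at least $n$ that induces the partition $C$ on $1,\dots,n$. Its graph contains $\Gamma(C)$. Continuing a configuration therefore lowers neither its chromatic number nor its treewidth.

The randomized Exponential Time Hypothesis (rETH) states that, for some $\varepsilon>0$, 3-SAT on $N$ variables has no bounded-error algorithm running in time $O(2^{\varepsilon N})$.

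**Theorem 1.**

**(a)** *Assume rETH. There are constants $\alpha>0$ and $\chi_0$ such that no configuration $C$ with $\chi(C)\ge\chi_0$ has an approximate sampler running in expected time $O(q^{\alpha\chi(C)})$. This holds even for reversible models with positive entries of $O(n\log q)$ bits.*

**(b)** *Given $C$ and a proper colouring of $\Gamma(C)-s$ with $r\ge2$ colours, one can construct a continuation $C^*$ of length $n^*\le(rn)^{O(r^2)}$ with the following property. For every model, decision and perfect sampling under $C^*$ take expected time $q^{O(r)}(n^*b)^{O(1)}$. With a further factor $\varepsilon^{-2}$, one can estimate $\mathbb P(C^*)$ within relative error $\varepsilon$ with probability $3/4$.*

**(c)** *There is a polynomial-time recognizable class of configurations, of unbounded treewidth, on which perfect sampling takes expected polynomial time for all input models. On this class, for one fixed four-state model, counting is #P-complete and inference is #P-hard, under Turing reductions.*

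Parts (b) and (c) are unconditional. Under rETH, for large $\chi(C)$, parts (a) and (b) show that the best exponent of $q$ over all continuations of $C$ is $\Theta(\chi(C))$.

The tractable families of [18, 19], such as non-crossing equalities, can be described by the order of the constrained positions alone. For such families treewidth is the right criterion. Call a class *stretchable* if it is closed under inserting an unconstrained position between two consecutive positions.

**Theorem 2.** *Let the model be part of the input, and let the configuration range over a stretchable class. If the class has bounded treewidth, then decision, counting, inference and perfect sampling take (expected) polynomial time. Otherwise, under rETH, none of them does, and neither does approximate sampling.*

Section 3 proves Theorem 1(a) and Theorem 2. Section 4 constructs the sampler of Theorem 1(b). Section 5 proves Theorem 1(c) and treats graph homomorphisms.

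## 3 Complexity of Decision and Sampling Problems

### 3.1 Sampling in the Worst Case

Hardness of counting does not transfer to sampling. After clearing denominators, each sequence $x$ has an integer weight. The pairs $(x,i)$, with $x$ satisfying $C$ and $i$ between 1 and the weight of $x$, are the witnesses of an NP relation. They can be generated exactly uniformly with an NP oracle [1]. A reduction from #P to sampling would therefore collapse the polynomial hierarchy, by Toda's theorem [22]. On the other hand, a standard reduction gives NP-hardness in a very restricted case.

**Proposition 1.** *There is a two-state model with positive entries that has no polynomial-time approximate sampler unless $\mathrm{NP}=\mathrm{RP}$, even when every block has two positions.*

*Proof.* For some $\theta>0$, it is NP-hard to find a cut within $\theta N$ of the maximum in a cubic graph $J$ on $N$ vertices [2]. Components can be treated separately, and small ones exhaustively. So assume that $J$ is connected and $N\ge2/\theta$.

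Join corresponding vertices in two copies of $J$. The resulting 4-regular graph has maximum cut $2\,\mathrm{maxcut}(J)+N$. A cut within $\theta N$ of this value restricts to a cut of $J$ within $\theta N$ of the maximum.

Follow an Euler circuit and omit its last edge. Every vertex is visited twice, and we equate its two positions. Take the chain with uniform start that changes state with probability $\lambda/(1+\lambda)$, where $\lambda$ is an integer with $\lambda^{\theta/2}\ge16$. Under the constraints, a cut containing $j$ of the traversed edges has probability proportional to $\lambda^j$.

The cuts for which $j$ is more than $\theta N-1$ below its maximum have total probability at most $4^N\lambda^{-\theta N/2}\le1/4$. The omitted edge costs at most one more. An approximate sampler thus finds the required cut with probability at least $1/4$, and repetition amplifies this probability. ∎

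### 3.2 A Lower Bound for Each Configuration

By sparsification [12] and the linear-size reductions of [10], rETH implies the following. For some $\varepsilon_0>0$, 3-colourability of $N$-vertex graphs $J$ of maximum degree 4 cannot be decided with bounded error in time $O(2^{\varepsilon_0N})$.

A *spreading* of $J$ over a graph or digraph $K$ assigns a *bag* $B_a\subseteq V(J)$ to each vertex $a$ of $K$, subject to two conditions:

- for each vertex $v$ of $J$, the set $\{a:v\in B_a\}$ is nonempty and connected, ignoring directions;
- each edge of $J$ lies inside some bag.

The associated *lift* $H$ has as vertices the pairs $(a,f)$, where $f$ is a proper 3-colouring of $J[B_a]$. It has an edge from $(a,f)$ to $(a',f')$ when $K$ has an edge from $a$ to $a'$ and $f,f'$ agree on $B_a\cap B_{a'}$. A *section* is a homomorphism $K\to H$ of the form $a\mapsto(a,f_a)$. By the two conditions, a section exists if and only if $J$ is 3-colourable.

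*Proof of Theorem 1(a).* Fix $C$, and write $\Gamma=\Gamma(C)$ and $\chi=\chi(C)$. Let $K$ be the core of $\Gamma$. Thus $K$ is a subgraph of $\Gamma$, there is a homomorphism $\Gamma\to K$, and every endomorphism of $K$ is an automorphism.

The core has chromatic number $\chi$, so it has a subgraph of minimum degree at least $\chi-1$. Put $\ell=\lfloor(\chi-1)/40\rfloor$. We use two known results:

- a graph of average degree at least $4k$ has a $k$-connected subgraph [15];
- in a $10\ell$-connected graph, any $\ell$ disjoint pairs of vertices can be joined by vertex-disjoint paths [21].

Hence $K$ contains $2\ell$ *terminals* such that every matching on them can be routed along vertex-disjoint paths.

*Spreading the instance.* This step follows [6]. Distribute the vertices of $J$ among the terminals, with at most $h=\lceil N/2\ell\rceil$ on each. The edges of $J$ between different terminals form a multigraph of maximum degree at most $4h$. Split it greedily into at most $8h$ matchings, and route each matching.

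Let $B_a$ contain the vertices placed on $a$, together with both ends of every edge whose route meets $a$. This is a spreading with $|B_a|\le17h$. Let $H$ be its lift.

If $J$ is 3-colourable, then $\Gamma\to K\to H$. Conversely, restrict a homomorphism $\Gamma\to H$ to $K$. Its first coordinate is an endomorphism of $K$, hence an automorphism. Precomposing with the inverse gives a section. So $J$ is 3-colourable if and only if $\Gamma\to H$.

As $\Gamma$ is connected, we may delete the isolated vertices of $H$, and reject $J$ if no vertex remains. The number of remaining vertices is $q\le|V(K)|\,3^{17h}$.

*The model.* Put $\eta=q^{-2n}/4$. Let $w(x,y)=1$ on the edges of $H$, and $w(x,y)=\eta$ on all other pairs, including the diagonal. Obtain $P$ by normalizing the rows of $w$, and take $\mu$ uniform. The matrix $P$ is positive and reversible. Every row sum of $w$ lies in $[1,q]$. A sequence with exactly $j$ transitions outside $E(H)$ therefore has probability between $q^{-n}\eta^j$ and $\eta^j$.

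Let $j_0$ be the number of indices $i$ such that $i$ and $i+1$ share a block. Every sequence satisfying $C$ has $j\ge j_0$, with equality exactly for the homomorphisms $\Gamma\to H$. If such a homomorphism exists, then
$$\mathbb P(j>j_0\mid C)\le\frac{q^n\eta^{j_0+1}}{q^{-n}\eta^{j_0}}=\frac14 .$$
An approximate sampler then outputs a homomorphism with probability at least $1/4$, and its output can be checked.

Suppose that the sampler has expected time $O(q^{\alpha\chi})$. Stop it after eight times this bound, and repeat a constant number of times. This decides whether $J$ is 3-colourable in time
$$q^{\alpha\chi+3}N^{O(1)}\le O_C\!\left(3^{17(\alpha\chi+3)N/2\ell}\right)N^{O(1)} .$$
For $\alpha$ small enough and $\chi_0$ large enough, independently of $C$, this is $O(2^{\varepsilon_0N})$, a contradiction. ∎

### 3.3 Stretchable Classes

*Proof of Theorem 2.* For bounded treewidth, all four problems are solved by belief propagation on a junction tree [14].

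Suppose that treewidth is unbounded, and fix $\ell\ge2$. By the excluded grid theorem [20], the class contains a configuration $C$ whose graph has an $\ell\times\ell$ grid minor. Let $G$ be the directed multigraph on its blocks with one arc for each of the $m=n-1$ transitions. One trail traverses all the arcs, so the strongly connected components of $G$ are joined in a line by single arcs. One component therefore contains the grid minor.

Stretch transition $i$ into a path of length
$$\lambda_i=(m+1)^{m+1}+(m+1)^i .$$
Call the resulting configuration $C'$, its length $n'$ and its digraph $G'$. Let $K$ be the stretched component containing the grid minor.

We claim that every homomorphism $K\to G'$ is an automorphism of $K$. Take a directed cycle of $K$, made of the paths with indices in a set $I$. Its image is a closed walk, which traverses path $i$ some number $k_i$ of times, and
$$\sum_ik_i\lambda_i=\sum_{i\in I}\lambda_i .$$
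The right side is less than $(|I|+1)(m+1)^{m+1}$, so $\sum_i k_i\le m$. Comparing digits in base $m+1$ shows that $k_i=1$ for $i\in I$ and $k_i=0$ otherwise. Each directed cycle is thus mapped onto itself. These cycles cover $K$, which proves the claim.

Split $V(J)$ into $\ell$ groups of size at most $\lceil N/\ell\rceil$. Give every vertex in the branch set of grid cell $(i,j)$ the union of groups $i$ and $j$ as its bag. Leave all other bags of $G'$ empty. This is a spreading, because row $i$ and column $i$ together are connected. Let $H$ be its lift.

Add to $H$ a directed cycle of length $n'+1$, and an arc into this cycle from every vertex of $H$. Take the simple random walk on the resulting digraph, with uniform start.

If $J$ is 3-colourable, a section gives a sequence of positive probability satisfying $C'$. Conversely, such a sequence maps $K$ into $H$, since no closed walk of length at most $n'$ meets the added cycle. By the claim, it yields a section over $K$, so $J$ is 3-colourable.

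The model has $O_C(3^{2N/\ell})$ states. A polynomial decision algorithm would contradict rETH once $\ell$ is large enough. Counting and inference both solve the decision problem. So does an approximate sampler, run with a time limit and followed by a check of its output. ∎

## 4 Perfect Sampling with a Rejection Approach

We attach tree-like constraints to every vertex of the given structure. These constraints can be sampled exactly. They also bias the vertices so strongly that all the original constraints hold together with probability at least $1/(2q^2)$. The idea is related to dependent random choice [9], where passing to the neighbourhood of a random vertex produces a dense subgraph.

### 4.1 Tying a Hypergraph

Let $F$ be a hypergraph whose vertices are divided into *levels* $V_1,\dots,V_r$. It has a list of $m\ge1$ hyperedges in $V_1\times\dots\times V_r$, with repetitions allowed, and it has no isolated vertex. In particular $|V_j|\le m$. Put
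$$D=m^{r+1},\qquad M=rD .$$

```
Algorithm 1: Tying a hypergraph
Data:   F, with r levels and m hyperedges
Result: F*, a hypergraph containing F

1  add anchors c_1, ..., c_r, with c_j on level j
2  for j = 1, ..., r do
3      for each non-anchor vertex v of level j, old or new, do
4          repeat M times
5              create vertices y_(j+1), ..., y_r on levels j+1, ..., r
6              add the hyperedge (c_1, ..., c_(j-1), v, y_(j+1), ..., y_r)
7  T <- total number of vertices
8  add D(T+1) copies of the hyperedge (c_1, ..., c_r)
```

We call the hyperedges of line 6 the *ties* of $v$. Each pass of the outer loop multiplies the number of vertices by at most $1+rM$. So $F^*$ has size $(rm)^{O(r^2)}$.

The *backbone* consists of all the vertices of $F^*$ and the hyperedges added by Algorithm 1. Once the anchors are fixed, its factor graph is a forest, and distinct vertices of $F$ lie in distinct trees.

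### 4.2 The Acceptance Probability

Let $U:S^r\to[0,1]$ have maximum 1. The *backbone law* gives an assignment $\sigma:V(F^*)\to S$ a probability proportional to the product of $U(\sigma(e))$ over the backbone hyperedges $e$.

**Proposition 2.** *For every such $U$, under the backbone law,*
$$\mathbb E\prod_{e\in F}U(\sigma(e))\ \ge\ \frac1{2q^2}.$$

*Proof.* Write $\gamma=(\gamma_1,\dots,\gamma_r)$ for the states of the anchors.

*Step 1: the anchors are nearly optimal.* Choose a tuple at which $U=1$, and give every vertex of level $j$ its $j$-th coordinate. This assignment has weight 1, so the total backbone weight is at least 1.

By line 8, an assignment with $U(\gamma)^D<1/q$ has weight less than $q^{-(T+1)}$. There are only $q^T$ assignments. Hence
$$\Pr\big[U(\gamma)^D\ge1/q\big]\ge1-1/q\ge1/2. \tag{1}$$

*Step 2: a random tuple is almost as good as the anchors.* Fix $\gamma$ with $U(\gamma)>0$. For $j=r,r-1,\dots,1$, define
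$$a_j(x)=\sum_{y_{j+1},\dots,y_r}U(\gamma_1,\dots,\gamma_{j-1},x,y_{j+1},\dots,y_r)\prod_{i>j}\nu_i(y_i),$$
$$\nu_j(x)=\frac{a_j(x)^M}{\sum_{x'}a_j(x')^M},\qquad \delta_j=\sum_x\nu_j(x)\,a_j(x).$$
Put $\delta_{r+1}=U(\gamma)$. The definitions give $a_j(\gamma_j)=\delta_{j+1}$. By the power mean inequality,
$$\delta_j=\frac{\sum_xa_j(x)^{M+1}}{\sum_xa_j(x)^M}\ \ge\ \Big(\frac1q\sum_xa_j(x)^M\Big)^{1/M}\ \ge\ q^{-1/M}\delta_{j+1}.$$
By downward induction all the denominators are positive, and
$$\delta_1\ge q^{-r/M}U(\gamma)=q^{-1/D}U(\gamma). \tag{2}$$

Consider a non-anchor vertex of level $j$ in state $x$. Again by downward induction, summing out one of its ties and everything below that tie gives a constant multiple of $a_j(x)$. Its $M$ ties together give a constant multiple of $a_j(x)^M$.

So, given $\gamma$, the vertices of $F$ are independent, and those of level $j$ have law $\nu_j$. Moreover, $\delta_1$ is the mean of $U$ under $\nu_1\times\dots\times\nu_r$.

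*Step 3: all hyperedges together.* Let
$$Y=\prod_{e\in V_1\times\dots\times V_r}U(\sigma(e)),$$
where the $V_j$ are the levels of the original hypergraph $F$. We use the classical convexity argument for complete partite hypergraphs [8].

Given $\gamma$ and the states on $V_2,\dots,V_r$, the variable $Y$ is a product of $|V_1|$ independent, identically distributed factors. By Jensen's inequality, $\mathbb E[Y\mid\gamma]$ is at least the $|V_1|$-th power of the same expectation with $V_1$ reduced to one vertex. Repeating this on each level gives
$$\mathbb E[Y\mid\gamma]\ge\delta_1^{|V_1|\cdots|V_r|}\ge\delta_1^{m^r}.$$

A tuple occurs at most $m$ times in $F$, and $U\le1$. So $\prod_{e\in F}U(\sigma(e))\ge Y^m$. Jensen's inequality and (2) now give
$$\mathbb E\Big[\prod_{e\in F}U(\sigma(e))\ \Big|\ \gamma\Big]\ \ge\ \delta_1^{D}\ \ge\ \frac{U(\gamma)^D}{q}.$$
By (1), the right side is at least $q^{-2}$ with probability at least $1/2$. ∎

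### 4.3 Unwrapping into a Continuation

*Proof of Theorem 1(b).* Place each block other than $s$ on the level given by its colour. For each $i<n$, create one hyperedge containing the blocks of positions $i$ and $i+1$, with $s$ omitted. Fill its remaining levels with new vertices. This is possible because the colouring is proper. We obtain a hypergraph $F$ with $m=n-1$ hyperedges. Apply Algorithm 1.

*The continuation.* For each hyperedge $e$ of $F^*$, take a copy of the complete digraph on $e\cup\{s\}$. If $C$ puts some two consecutive positions in one block, include a loop at every vertex of every copy. Otherwise include no loops. In the union of these copies, counted with multiplicity, every vertex has equal in-degree and out-degree.

The $i$-th transition of $C$ is an arc of the copy belonging to the $i$-th hyperedge of $F$. Remove these $n-1$ arcs, which form a trail from $s$ to the block of position $n$. What remains is connected, because every vertex lies in an intact copy belonging to a backbone hyperedge, and each copy contains $s$. It therefore has an Euler trail from the block of position $n$ to $s$.

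As in [18], we read this trail as a sequence of positions. Append it to $C$, and put two positions in the same block when they visit the same vertex. This defines a continuation $C^*$ of length $(rn)^{O(r^2)}$. We fix deterministic rules for all choices. The construction takes time polynomial in $n^*$.

*Its distribution.* For $z\in S$, put $x_0=z$ and define
$$W_z(x_1,\dots,x_r)=\prod_{0\le i,j\le r}P(x_i,x_j),$$
where the factors with $i=j$ are present only if loops were included. A sequence satisfying $C^*$ consists of a state $z$ for $s$ and an assignment $\sigma:V(F^*)\to S$. Its probability is
$$\mu(z)\prod_{e\in F^*}W_z(\sigma(e)). \tag{3}$$

Let $w_z=\max W_z$, and retain the states $z$ with $\mu(z)w_z>0$. Assigning a maximizing tuple level by level shows that $\mathbb P(C^*)>0$ exactly when some state is retained. This solves the decision problem.

For each retained $z$, put $U_z=W_z/w_z$, and let $Q_z$ be the total backbone weight for $U_z$. Put $A_z=\mu(z)\,w_z^{|F^*|}\,Q_z$, where $|F^*|$ is the number of hyperedges.

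```
Algorithm 2: Perfect sampling
Data:   a Markov model, and F, F*, C* as above
Result: a sequence with law P( . | C*)

1  draw z with probability proportional to A_z
2  draw sigma from the backbone law for U_z
3  accept with probability  product over e in F of U_z(sigma(e))
4  if accepted, output the sequence given by (z, sigma); else go to 1
```

One round outputs $(z,\sigma)$ with probability equal to (3) divided by $\sum_zA_z$. The output law is therefore exactly $\mathbb P(\cdot\mid C^*)$. A round succeeds with probability
$$p=\frac{\mathbb P(C^*)}{\sum_zA_z},$$
and Proposition 2, applied to each $z$, gives $p\ge1/(2q^2)$.

*Running time.* Enumerate the $q^{r+1}$ values of $z$ and the anchors. For each value the backbone is a forest with factors of arity at most $r$. Belief propagation computes its weight and samples from it with $q^r(n^*)^{O(1)}$ arithmetic operations. All numbers are rationals with $(qn^*b)^{O(1)}$ bits. Rational probabilities can be realized exactly from fair bits in expected polynomial time. The expected number of rounds is at most $2q^2$, which gives the stated bound.

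Finally, by Chebyshev's inequality, $O(q^2\varepsilon^{-2})$ independent rounds estimate $p$ within relative error $\varepsilon$ with probability $3/4$. Multiplying by $\sum_zA_z$ gives the estimate of $\mathbb P(C^*)$. ∎

For fixed $r$, let $\mathcal E_r$ be the class of all configurations $C^*$ obtained in this way. Its members need not be supplied with their construction. Indeed, a block of $C$ other than $s$ has colour $j$ exactly when it is adjacent to $j-1$ anchors in $\Gamma(C^*)$. So we can try every prefix length and every $r$-tuple of anchors, read off the colouring, rebuild the continuation and compare it with the input. Hence $\mathcal E_r$ is recognizable in polynomial time and has a perfect sampler running in expected polynomial time.

Together with Theorem 1(a), this gives the following dichotomy.

**Corollary 1.** *Assume rETH. One can choose a continuation of each member of a class $\mathcal C$, so that the resulting class has an expected polynomial-time sampler for all input models, if and only if $\chi$ is bounded on $\mathcal C$. This holds for both perfect and approximate sampling.*

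## 5 Specific Cases

### 5.1 Hard Counting with Easy Sampling

*Proof of Theorem 1(c).* We use the class $\mathcal E_2$. The model has four states and a uniform start, and it moves uniformly to a different state at each step. The satisfying sequences of positive probability are the proper 4-colourings of $\Gamma(C^*)$. Each has probability $\frac14\,3^{-(n^*-1)}$. Counting and inference are thus equivalent, and counting is in #P.

We reduce from counting maximum cuts, which is #P-hard [13]. It suffices to treat a connected graph $J$ with $N$ vertices and $E\ge1$ edges. Subdivide every edge once. Give the subdivision vertices colour 1 and the original vertices colour 2.

Let $C$ consist of one unconstrained position, followed by a walk that starts at an original vertex $v_0$ and traverses every edge of the subdivision once in each direction. Positions visiting the same vertex form a block. Then $F$ consists of the edges of the subdivision, each taken twice, and one edge joining $v_0$ to a new vertex $u_0$ of level 1. Since $J$ is a minor of $\Gamma(C^*)$, the class $\mathcal E_2$ has unbounded treewidth.

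We now count the proper colourings of $\Gamma(C^*)$. Put $y=2^M$.

- The vertices $s,c_1,c_2$ can be coloured in 24 ways. The vertex $s$ is adjacent to all others, while $c_2$ has no further neighbour.
- Every non-anchor vertex of level 2 is adjacent to $s$ and $c_1$, so it takes one of the two remaining states.
- A non-anchor vertex of level 1 has $M$ private neighbours in its ties. They have $y$ colourings if the vertex has the state of $c_1$, and one colouring otherwise.

A subdivision vertex therefore contributes $y+1$ if its two original neighbours agree, and $y$ if they differ. The vertex $u_0$ contributes $y+1$. Let $N_j$ be the number of maps $V(J)\to\{0,1\}$ that cut exactly $j$ edges. The total count is
$$24\,(y+1)\,R(y),\qquad R(t)=\sum_{j=0}^EN_j\,t^j(t+1)^{E-j}.$$

The coefficients of $R$ are nonnegative integers with sum at most $2^{N+E}$. This is less than $y$, because $M=2(4E+1)^3$ and $N\le E+1$. They are therefore the digits of $R(y)$ in base $y$. The polynomials $t^j(t+1)^{E-j}$ are linearly independent, so we recover every $N_j$, and with them the number of maximum cuts. ∎

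### 5.2 Graph Homomorphisms

**Corollary 2.** *Fix $r\ge2$. Given a graph $\Gamma$ with a proper $r$-colouring, one can construct in polynomial time an $r$-colourable graph $\Gamma^*$ that contains $\Gamma$ as an induced subgraph and has the following property. Given also any graph $H$, the homomorphisms $\Gamma^*\to H$ admit a fully polynomial randomized approximation scheme (FPRAS) and, if there are any, an exactly uniform sampler running in expected polynomial time.*

*Proof.* Complete each edge and each isolated vertex of $\Gamma$ to a hyperedge with new vertices, and apply Algorithm 1. Let $\Gamma^*$ join any two vertices that share a hyperedge. The levels colour it properly. A backbone hyperedge contains at most one vertex of $\Gamma$, so $\Gamma$ is an induced subgraph.

Let $U(x_1,\dots,x_r)=1$ if $x_ix_j\in E(H)$ for all $i\ne j$, and $U=0$ otherwise. The homomorphisms $\Gamma^*\to H$ are exactly the assignments with $U=1$ on every hyperedge of $F^*$. If $U$ vanishes identically there are none, and the case of a one-vertex target is trivial. Otherwise Proposition 2 applies, and we sample and estimate as in Section 4.3. ∎

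In particular, take $r=2$ and $\Gamma=K_{t,t}$. The bipartite graph $\Gamma^*$ has treewidth at least $t$, and its size determines $t$. These graphs form a class of unbounded treewidth with an FPRAS for homomorphisms to arbitrary targets. The treewidth criterion of Bulatov and Živný [3] therefore does not extend to all classes.

## 6 Discussion

The hardness result of [19] concerns decision and counting over all configurations. For sampling we have shown that, under rETH, a large chromatic number makes each individual configuration hard, whatever follows it in the sequence. No parameter that is nondecreasing under continuation gives a better exponent, up to a constant factor. Treewidth gives the exact boundary for stretchable classes, again under rETH. Outside them, it can be unbounded and counting can be #P-complete while perfect sampling remains polynomial.

Theorem 1(b) has two limits. Continuing a configuration changes the law of its first $n$ symbols, so the theorem does not provide a sampler for the original configuration. It also uses the same transition matrix at every position, and it does not allow added unary constraints. With position-dependent factors one recovers general binary constraint problems, for which treewidth lower bounds apply [16].

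We have not characterized all the classes with a polynomial sampler. In particular, our continuations use large blocks, and we do not know whether treewidth is the right criterion when block sizes are bounded.

## References

[1] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163, 2000.

[2] P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.

[3] A. Bulatov and S. Živný. Approximate counting CSP seen from the other side. *ACM Transactions on Computation Theory*, 12(2), 2020.

[4] J.-Y. Cai and X. Chen. A decidable dichotomy theorem on directed graph homomorphisms with non-negative weights. *Computational Complexity*, 28(3), 2019.

[5] D. Conklin. Chord sequence generation with semiotic patterns. In *International Workshop on Machine Learning and Music*, 2015.

[6] R. Curticapean, S. Döring, D. Neuen, and J. Wang. Can you link up with treewidth? In *STACS*, 2025.

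[7] V. Dalmau and P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theoretical Computer Science*, 329, 2004.

[8] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2, 1964.

[9] J. Fox and B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 38, 2011.

[10] M. Garey, D. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3), 1976.

[11] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM*, 54(1), 2007.

[12] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

[13] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM Journal on Computing*, 22(5), 1993.

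[14] D. Koller and N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.

[15] W. Mader. Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 37, 1972.

[16] D. Marx. Can you beat treewidth? *Theory of Computing*, 6, 2010.

[17] A. Papadopoulos, F. Pachet, P. Roy, and J. Sakellariou. Exact sampling for regular and Markov constraints with belief propagation. In *CP*, 2015.

[18] S. Rivaud and F. Pachet. Sampling Markov models under constraints: complexity results for binary equalities and grammar membership. arXiv:1711.10436, 2017.

[19] S. Rivaud, F. Pachet, and P. Roy. Sampling Markov models under binary equality constraints is hard. In *Journées Francophones sur les Réseaux Bayésiens et les Modèles Graphiques Probabilistes*, 2016.

[20] N. Robertson and P. Seymour. Graph minors V: excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41, 1986.

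[21] R. Thomas and P. Wollan. An improved linear edge bound for graph linkages. *European Journal of Combinatorics*, 26, 2005.

[22] S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20(5), 1991.

[23] *A dichotomy for complex-valued Holant problems on every finite domain*. arXiv:2612.25884, 2026.
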